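# Plug-and-Play Stability of AC Grids with Multi-Terminal Devices Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralised stability conditions for AC grids aim to certify that a library of devices remains stable however the devices are connected. Much effort has gone into making such conditions less conservative, which raises the question of whether an exact test exists. We prove that none exists once devices may have several terminals. We consider finite libraries of linear $DQ$-frame devices with at most five terminals, wired freely by $RL$ lines whose $R/X$ ratios lie in a prescribed compact positive interval. No algorithm decides whether every resulting grid is small-signal stable. Moreover, no terminating algorithm separates the libraries that remain stable under some positive component tolerance from those that admit a growing mode. The devices may be taken to be Kron reductions of ordinary networks of buses and lines. Consequently, every sound certificate scheme is incomplete, and the size of the smallest unstable grid has no computable bound. The case of single-terminal devices remains open.

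## I. Introduction

Inverter-based resources are joining power systems in numbers that make a system-wide study of each connection impractical. The alternative is a grid code: a test, applied to devices beforehand, which guarantees that any grid assembled from them is stable.

Hallinan and Lestas [1], [2] develop such tests from frequency-dependent quadratic constraints on buses and on larger local subsystems. Related approaches use scale-free synthesis [3], gain and phase [4], dynamic multipliers [5] and semidefinite search [6]. These tests are sufficient conditions, and reducing their conservatism is a central aim of the subject. It is natural to ask whether this programme can end in a test that accepts exactly the plug-and-play libraries.

Existing results do not answer this question. The limitations found in [7], [8] concern particular certificates, such as sectoriality and passivity. Converse theorems [9], [10] show that quadratic constraints are necessary when the environment may be any system satisfying the complementary constraint. In a grid, however, the environment consists only of lines and other members of the library.

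This paper answers the question negatively for linear devices with up to five terminals, connected by lossy $RL$ networks. The contributions are the following:

- Plug-and-play stability is undecidable. The wiring is unrestricted, the lines are dynamic and heterogeneous, and the libraries have a fixed number of devices of fixed order.
- Asking for strict margins does not restore decidability. Every sound test that always terminates rejects some library that is plug-and-play with a positive component tolerance.
- When direct feedthrough is allowed in the controllers, no algorithm distinguishes libraries whose grids all share a fixed decay rate from libraries admitting arbitrarily fast instabilities. These devices can be built from ordinary buses and identical lines.
- No sound certificate scheme is complete, and no computable bound on grid size makes exhaustive testing sufficient.

The closest earlier result known to us is that of Blondel and Tsitsiklis [11]: it is undecidable whether a joint spectral radius is at most one. To our knowledge, the strict version of their problem is open. Their construction uses high-dimensional vectors passed along a chain, and the undecidability of the spectral gap [12] uses a prescribed lattice. An AC terminal has only two voltage components and may be connected to any other terminal. The main difficulty is therefore to prove that every unintended wiring is stable.

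Three borrowed ideas are used. Encoding computations in the payoffs of stochastic automata is classical [13]. Storing a word on a stack, so that all random branches must read the same word, follows Etessami and Yannakakis [14]. The stability argument combines a generalised Tellegen identity [15] with the compatibility of diffusive coupling and non-Euclidean norms [16].

Sections II and III give the background and the grid model. Section IV constructs the libraries and proves the main theorem. Section V examines a one-parameter example, and Section VI concludes. Longer proofs are in the Appendix.

## II. Mathematical Background

### A. Notation and Definitions

The closed right half-plane is $\bar{\mathbb C}_+$, and $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. We write $v=(v^D,v^Q)^T\in\mathbb C^2$ and $e=(1,0)^T$. Gradients are taken with respect to the real inner product $v\cdot v'=\operatorname{Re}(v^*v')$.

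Words are over the alphabet $\{1,2\}$. The empty word is $\varnothing$, and $|w|$ is the length of $w$. We encode words in decimal by

$$\xi(\varnothing)=0,\qquad \xi(aw)=a+\xi(w)/10 .$$

The map $\xi$ is injective and takes values in $\{0\}\cup[1,20/9]$.

### B. Computability

A *counter machine* has finitely many nonnegative integer counters and finitely many instructions. Two instructions halt, one accepting and one rejecting. Every other instruction tests whether a specified counter is zero. According to the answer, it changes each counter by at most one and selects the next instruction. On input $\nu\in\mathbb N$, the machine starts at a non-halting instruction with counters $(\nu,0,\dots,0)$.

We use three standard facts.

1. For any disjoint recursively enumerable (r.e.) sets $\mathcal A,\mathcal B\subset\mathbb N$, some counter machine accepts exactly $\mathcal A$ and rejects exactly $\mathcal B$ [17].
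2. There is such a pair for which $\mathcal A$ is r.e.-complete and no decidable set contains $\mathcal B$ while avoiding $\mathcal A$ [18].
3. First-order sentences over the ordered field of real numbers are decidable. A subset of $\mathbb R$ defined by a first-order formula is a finite union of points and intervals [19].

## III. Grid Model

### A. Network

Fix rational numbers $\omega_0>0$ and $0<\alpha<\rho_1\le\rho_2$. As in [1], all signals are small deviations in a common $DQ$ frame rotating at $\omega_0$. An *admissible branch* is an $RL$ element with admittance

$$Y(s)=L^{-1}\big((s+\rho)I+\omega_0J\big)^{-1},\qquad L>0,\quad \rho=R/L\in[\rho_1,\rho_2].$$

A branch between two buses is a line. A branch to ground represents a load or a tie to an infinite bus. We write $Y_0(s)$ for the branch with $L=1$ and $\rho=\rho_1$.

### B. Devices

A *device* with $m$ terminals is a stable, strictly proper $2m\times2m$ admittance matrix whose entries are rational functions with rational coefficients. It maps terminal voltages to the currents drawn. A *library* is a finite list of devices.

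A *grid* over a library has finitely many buses, admissible branches and copies of devices. Each terminal is attached to an arbitrary bus, and terminals may share a bus. The only requirement is that each connected component of the network of lines carries a terminal or a branch to ground.

### C. Closed-Loop Grid

Summing the admittances of all components gives the nodal admittance $Y_G(s)$. The matrix

$$T(s)=\big(I\otimes Y_0(s)^{-1}\big)Y_G(s)$$

is proper and stable. The grid is *well-posed* if $T(\infty)$ is nonsingular. Wherever the component models are analytic, the closed-loop poles are the zeros of $\det T(s)$.

**Definition 1.** A grid is *stable* if $T(s)$ is nonsingular on $\bar{\mathbb C}_+\cup\{\infty\}$. A library is *plug-and-play* if every grid over it is stable.

The definition in [1] also permits one pole at the origin. This makes no difference below, because our stable grids have no such pole and our unstable grids have a pole with positive real part.

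**Definition 2.** A library is *robustly plug-and-play* if there is a $\delta>0$ such that every grid remains stable when each device admittance $Y$ is replaced by $Y+(I\otimes Y_0)\Delta$ and each branch admittance by $Y(I+\Delta)$. Here $\Delta$ is any stable real-rational matrix with $\|\Delta\|_\infty\le\delta$, chosen independently for each component of the grid.

## IV. Limits of Stability Certification

We first derive a non-quadratic condition that covers every wiring (Section IV-A). We then encode a counter machine in an inequality for a function of the ratio $v^Q/v^D$ (Section IV-B) and turn that inequality into a library (Section IV-C). Section IV-D combines these steps.

### A. A Non-Quadratic Decentralised Condition

Fix a rational $\tau\ge0$ and let $h(s)=1/(1+\tau s)$. A *repeater* has an input terminal $0$ and output terminals $k\ge1$, with

$$i_0=Y_0v_0,\qquad i_k=g_kY_0\big(v_k-2h(s)A_kv_0\big), \tag{1}$$

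where $g_k\in\mathbb Q$ is positive and $A_k\in\mathbb Q^{2\times2}$. The input is an $RL$ load. Each output is a voltage source behind an $RL$ filter, controlled by the input voltage.

We also use a single-terminal *damper* with admittance $\psi(s)Y_0(s)$, where $\psi(s)=1+1/(s+\rho_1)$.

Let $\kappa=(\rho_1-\alpha)/(\rho_2-\alpha)$. We call a $C^1$ function $W:\mathbb C^2\to\mathbb R$ a *gauge* if $W(cv)=|c|^2W(v)$ for all $c\in\mathbb C$, and the map $v\mapsto\frac12\nabla W(v)-v$ is $\kappa/2$-Lipschitz. The *deficit* of a repeater is

$$\Lambda(v)=W(v)-\sum_kg_kW(A_kv).$$

**Lemma 1.** Consider a library consisting of repeaters and the damper. Suppose that, for some gauge, every repeater has $\Lambda\ge0$ on $\mathbb C^2$.

(a) Let $\operatorname{Re}s\ge-\alpha$ or $s=\infty$, let $|h(s)|\le1$, and suppose that the bus voltages of a grid lie in the kernel of $T(s)$. Then the voltage across every branch and damper is zero, and every repeater satisfies $v_k=h(s)A_kv_0$. Every repeater with $v_0\neq0$ has $\Lambda(v_0)=0$, and in that case $|h(s)|=1$.

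(b) If every deficit is positive on $\mathbb C^2\setminus\{0\}$, the library is robustly plug-and-play.

*Proof.* See Appendix A. ∎

For $W(v)=|v|^2$ this is a passivity condition with multiplier $Y_0^{-1}$. We use the freedom to let $W$ vary with the direction of $v$.

### B. Encoding a Computation

Given row-stochastic $n\times n$ matrices $P_1,P_2$ and a vector $r\in\mathbb R^n$, define

$$E(\varnothing)=r,\qquad E(aw)=P_aE(w).$$

For $\lambda\in(0,1)$, let

$$\operatorname{val}=\sup_{a_1,a_2,\ldots\in\{1,2\}}\ \sum_{t\ge0}\lambda^{2t}E_1(a_t\cdots a_1). \tag{2}$$

**Lemma 2.** For every counter machine there is an $n$ with the following property. For each rational $\lambda\in(0,1)$, there exist a rational $\theta\in(0,\frac12]$, rational stochastic matrices $P_1,P_2$ with at most two nonzero entries per row, and a vector $r$ of rational polynomials in $\theta^\nu$, such that for every input $\nu$:

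(a) $|E_q(w)|\le1$, $|E_1(w)|\le\frac12$ and $E_2(w)=-1$ for all $q$ and $w$;

(b) $\operatorname{val}>0$ if the machine accepts, $\operatorname{val}\le0$ if it does not accept, and $\operatorname{val}<0$ if it rejects.

*Proof.* See Appendix B. ∎

We next replace the vector $E(w)$ by a single complex position $x$. A *move* consists of a reward $H(x)$ and at most two *successors* $(g_k,F_k)$, where $g_k>0$ is a weight and $F_k$ is a real affine map. We use the following moves, for $q\in\{1,\dots,n\}$ and $a\in\{1,2\}$.

| Move | Centre $m$ | Reward $H(x)$ | Successors $(g_k,\ F_k(x))$ |
|---|---|---|---|
| Write$(a)$ | $0$ | $-(1-\lambda^2)\lvert x\rvert^2+\lambda\lvert a+x\rvert^2/100$ | $(\lambda,\ (a+x)/10)$ and $(\lambda-\lambda^3,\ 10+10x)$ |
| Quit | $0$ | $-\lvert x\rvert^2$ | $(\lambda,\ 20+10x)$ |
| Read$(q,a)$ | $10q+a$ | $-\lvert x-m\rvert^2$ | $(\lambda P_a(q,q'),\ 10q'+10(x-m))$ for each $q'$ with $P_a(q,q')>0$ |
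| Stop$(q)$ | $10q$ | $\lambda r_q-\lvert x-m\rvert^2$ | none |

The position $\xi(w)/10$ represents a word being written. The position $10q+\xi(w)$ represents an automaton in state $q$ that has yet to read $w$. A Write move adds a letter and also sends the previous word to be read. The quadratic rewards penalise the use of a move away from its centre.

The *defect* of a move with respect to a function $f:\mathbb C\to\mathbb R$ is

$$\mathcal D(x)=f(x)-H(x)-\sum_kg_kf(F_k(x)).$$

**Lemma 3.** There is an absolute constant $\lambda_0>0$ with the following property. If $\lambda\le\lambda_0$ and Lemma 2(a) holds, there is a $C^2$ function $f$, supported in $|x|\le X:=10n+3$ and with $C^2$ norm bounded by an absolute constant, such that:

(a) $f(0)=(\lambda^2-\lambda^4)\operatorname{val}$;

(b) every move has $\mathcal D\ge0$ on $\mathbb C$;

(c) at $x=\xi(w)/10$, some Write move has zero defect, every move other than a Write move has positive defect, and Quit has defect at most $2\lambda^{|w|+2}$;

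(d) Read$(q,a)$ has zero defect at $10q+\xi(aw)$, and Stop$(q)$ has zero defect at $10q$.

*Proof.* See Appendix C. ∎

Part (b) holds at every complex position, including those that encode no word. This is what will control unintended wirings.

### C. The Library

Represent a successor $F_k(x)=b_kx+c_k$ by $A_k=\begin{bmatrix}1&0\\c_k&b_k\end{bmatrix}$. Represent the reward by the rational symmetric matrix $\mathsf H$ for which $v^*\mathsf Hv=H(x)$ when $v=(1,x)^T$. For $\varepsilon>0$, define

$$R=I+\varepsilon\mathsf H-\sum_kg_kA_k^TA_k, \tag{3}$$

$$W(v)=|v|^2+\varepsilon|v^D|^2f(v^Q/v^D), \tag{4}$$

where the last term of (4) is zero if $v^D=0$.

Since $f$ has compact support, $|v^D|^2f(v^Q/v^D)$ is $C^2$ away from the origin. It is homogeneous of degree two, so its gradient is Lipschitz, with a constant bounded in terms of $n$. The norms of $\mathsf H$ and $A_k$ are also bounded in terms of $n$, and $\sum_kg_k\le2\lambda$.

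We may therefore fix rational $\lambda\le\lambda_0$ and $\varepsilon>0$, depending only on $n$ and $\kappa$, such that $W$ is a gauge and $\|R-I\|\le1/(4X)$ for every move. The constant $\theta$ is then supplied by Lemma 2. Completing the square gives

$$v^*Rv=g'\,|v^D+\beta v^Q|^2+g''\,|v^Q|^2,$$

with rational $g',g''>0$ and rational $\beta$ satisfying $|\beta|\le1/(3X)$.

For each move and each pair $\mu',\mu''$ of integer powers of two in $[1/(2X),20]$, form a repeater. Its outputs are the successors $(g_k,A_k)$ together with two *returns*,

$$\big(g'/\mu'^2,\ \mu'e\,[1\ \ \beta]\big),\qquad \big(g''/\mu''^2,\ \mu''e\,[0\ \ 1]\big). \tag{5}$$

The library $\mathcal L_\nu$ consists of these repeaters and the damper. Each device has at most five terminals. The function $f$ is not needed to compute the library.

The returns contribute $W(e)\,v^*Rv=(1+\varepsilon f(0))\,v^*Rv$ to the sum in the deficit. Hence (3) and (4) give, for $v^D\ne0$,

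$$\Lambda(v)=\varepsilon|v^D|^2\,\mathcal D(v^Q/v^D)-\varepsilon f(0)\,v^*Rv. \tag{6}$$

Thus Lemma 1 applies when $\operatorname{val}\le0$. In the opposite case, the returns can be wired to deliver more than was supplied.

**Lemma 4.** If $\operatorname{val}>0$, some well-posed grid over $\mathcal L_\nu$ has a pole with positive real part. Its lines may be taken to be copies of any one admissible line, forming a single path through all buses. If $\tau=0$, the real part of the pole can be made arbitrarily large.

*Proof.* See Appendix D. ∎

The remote measurement in (1) is not essential.

**Lemma 5.** For $\tau=0$, every repeater is the Kron reduction of a finite network whose lines all have admittance $Y_0(s)$ and whose buses carry single-terminal admittances $Y_0(s)C_i$, with $C_i\in\mathbb Q^{2\times2}$. The eliminated block of $T(s)$ is constant and nonsingular.

*Proof.* See Appendix E. ∎

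Replacing repeaters by these networks multiplies $\det T(s)$ by a nonzero constant, so its zeros are unchanged.

### D. Combined Result

**Theorem 6.** Fix rational $\omega_0>0$, $0<\alpha<\rho_1\le\rho_2$ and $\tau\ge0$, and let $\mathcal A,\mathcal B\subset\mathbb N$ be disjoint r.e. sets. There is a computable sequence of libraries $\mathcal L_\nu$, consisting of repeaters with at most five terminals and the damper, such that:

(i) if $\nu\in\mathcal A$, some connected, well-posed grid over $\mathcal L_\nu$ has a pole with positive real part;

(ii) if $\nu\notin\mathcal A$, then $\mathcal L_\nu$ is plug-and-play;

(iii) if $\nu\in\mathcal B$, then $\mathcal L_\nu$ is robustly plug-and-play.

The number of devices is independent of $\nu$. Their coefficients are fixed rational functions of $\theta^\nu$, for a fixed rational $\theta\in(0,1)$.

If $\tau=0$, the real part in (i) can be made arbitrarily large, the grids in (ii) have no pole with $\operatorname{Re}s\ge-\alpha$, and the repeaters are networks of the kind described in Lemma 5.

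*Proof.* Apply the construction to a machine that accepts $\mathcal A$ and rejects $\mathcal B$. Only $r$ depends on $\nu$, which gives computability and the statement about the coefficients. Part (i) follows from Lemmas 2 and 4.

If $\nu\in\mathcal B$, then $f(0)<0$. By (6), Lemma 3(b) and continuity,

$$\Lambda(v)\ge-\varepsilon f(0)\,v^*Rv>0\qquad(v\ne0).$$

Lemma 1(b) gives (iii).

Now let $\nu\notin\mathcal A$, so that $f(0)\le0$ and $\Lambda\ge0$. Take $s\in\bar{\mathbb C}_+\cup\{\infty\}$; if $\tau=0$, also allow $\operatorname{Re}s\ge-\alpha$. Suppose that $T(s)$ has a nonzero kernel vector, and apply Lemma 1(a). Call a repeater *active* if its input voltage is nonzero.

No branch or damper carries current. After multiplication by $Y_0^{-1}$, an input at a bus with voltage $v$ draws $v$, while an output draws $-g_kv$. By Kirchhoff's current law, every bus with nonzero voltage that carries an output also carries an input.

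Some component of the network of lines has a constant nonzero voltage. It has no damper or branch to ground, so it carries a repeater terminal. Hence an active repeater exists. Since $R>0$, one of its returns has a nonzero voltage parallel to $e$. There is therefore an active repeater whose input ratio $v^Q/v^D$ is $0=\xi(\varnothing)/10$.

Suppose an active repeater has input ratio $\xi(w)/10$. Its deficit vanishes, so its move has zero defect by (6). By Lemma 3(c), that move is Write$(a)$ for some $a$. Its first output then feeds an active repeater with input ratio $\xi(aw)/10$.

Repeating this step produces infinitely many distinct voltage ratios in a finite grid, which is impossible. This proves (ii). The remaining statements follow from Lemmas 4 and 5. ∎

A *certificate scheme* is an algorithm that takes a library and a finite string, always halts, and either accepts or rejects the string as a certificate. It is *sound* if only plug-and-play libraries have certificates.

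**Corollary 7.** The following hold for libraries of devices with at most five terminals.

(a) No algorithm that always halts accepts every robustly plug-and-play library and rejects every library admitting a pole with positive real part. In particular, the properties in Definitions 1 and 2 are both undecidable.

(b) Being plug-and-play is co-r.e.-complete. Every sound certificate scheme misses infinitely many plug-and-play libraries whose grids have no pole with $\operatorname{Re}s\ge-\alpha$.

(c) If a sound scheme certifies every robustly plug-and-play library, the length of the shortest certificate has no computable bound in terms of the library.

(d) For libraries that are not plug-and-play, the total number of buses, branches and devices in the smallest grid that fails to be stable has no computable bound in terms of the library.

*Proof.* Apply Theorem 6 with $\tau=0$ and the pair in Fact 2. An algorithm as in (a) would give a decidable set containing $\mathcal B$ and avoiding $\mathcal A$. A bound as in (c) would give such an algorithm, by trying all strings up to that length.

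For a fixed layout, stability for all admissible branch parameters is a first-order sentence, and is decidable by Fact 3. Enumerating layouts shows that failure of the plug-and-play property is r.e., and Theorem 6 shows that it is r.e.-complete. A bound as in (d) would make this enumeration finite and the problem decidable.

Finally, the set of $\nu$ for which $\mathcal L_\nu$ has a certificate is an r.e. subset of $\mathbb N\setminus\mathcal A$. The latter set is not r.e., so the two differ by infinitely many elements. ∎

These results bear on grid-code design in three ways.

*1) Conservatism.* Consider a criterion that asks, at every frequency, for multipliers of specified size satisfying finitely many matrix inequalities with rational data. Its feasibility is decidable by Fact 3. If it is sound, it must therefore reject some robustly plug-and-play library. Mixing such conditions over frequency, as in [1], does not alter this conclusion.

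*2) Type testing.* Checking all grids up to a size computed from the device data cannot establish plug-and-play stability in general, even with exact models.

*3) Scope.* The devices are synthetic linear models, and operating points are not modelled. The tolerance in Theorem 6(iii) depends on the library and may be extremely small. The theorem concerns exact tests, and does not exclude approximate tests at an accuracy fixed in advance or exact tests for special device classes.

## V. Case Study

The obstruction is already visible for a trivial computation. Let $\mathcal A$ be the odd numbers and $\mathcal B$ the even numbers. Theorem 6 gives a library whose coefficients are rational functions of one parameter $\eta$. It is robustly plug-and-play at

$$\eta=1,\ \theta^2,\ \theta^4,\dots$$

and admits an unstable grid at

$$\eta=\theta,\ \theta^3,\ \theta^5,\dots$$

Consider any sound criterion that, for libraries of this size, is a first-order condition on the coefficients. This includes the frequency-wise multiplier criteria described above. By Fact 3, it holds on a finite union of points and intervals of $\eta$. It fails at every odd power of $\theta$, so it fails on a whole interval $(0,\eta_0)$. It therefore rejects all but finitely many of the listed robustly stable libraries.

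This argument parallels Kozyakin's proof that stability of matrix products is not a semialgebraic property [20].

## VI. Conclusion

For linear AC devices with up to five terminals and freely wired lossy $RL$ networks, neither nominal nor robust plug-and-play stability is decidable. The computation is carried by the ratio of the two voltage components, and a non-quadratic dissipation inequality shows that no wiring can corrupt it. Some conservatism is thus unavoidable in any terminating grid code for this class.

The construction needs multi-terminal devices, or equivalently small networks that are connected as units. Whether the problem is decidable for freely wired single-terminal devices remains open.

## Appendix

### A. Proof of Lemma 1

Let $\varphi=\frac12\nabla W$. Homogeneity and phase invariance give $\varphi(v)\cdot v=W(v)$ and $\varphi(v)\cdot jv=0$. Since $\kappa\le1$, the map $\varphi$ is $\frac32$-Lipschitz and strongly monotone with constant $\frac12$. Therefore

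$$W(v)+W(v')-2\varphi(v)\cdot v'\ge\tfrac12|v-v'|^2. \tag{7}$$

In particular, $W(v)\ge\frac12|v|^2$.

Take the inner product of the equation at each bus with $\varphi$ of that bus's voltage, and sum over the buses. The total is zero, and it splits into one term for each component.

*Branches.* We have $Y_0^{-1}Y=L^{-1}N$, where $N$ is normal with eigenvalues

$$\frac{s\pm j\omega_0+\rho_1}{s\pm j\omega_0+\rho}.$$

For $\operatorname{Re}s\ge-\alpha$ or $s=\infty$, these lie in the disc with diameter $[\kappa,1]$. Thus $\|N\|\le1$ and $N+N^*\ge2\kappa I$. A branch with end voltages $v,v'$ contributes

$$L^{-1}\big(\varphi(v)-\varphi(v')\big)\cdot N(v-v')\ge\frac{\kappa}{2L}|v-v'|^2. \tag{8}$$

*Dampers.* A damper contributes $\operatorname{Re}\psi(s)\,W(v)\ge W(v)$.

*Repeaters.* By (7), a repeater contributes

$$\begin{aligned}
&W(v_0)+\sum_kg_k\big[W(v_k)-2\varphi(v_k)\cdot hA_kv_0\big]\\
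&\qquad\ge(1-|h|^2)W(v_0)+|h|^2\Lambda(v_0)+\tfrac12\sum_kg_k|v_k-hA_kv_0|^2 .
\end{aligned} \tag{9}$$

All these lower bounds are nonnegative, so they all vanish. This proves (a).

Under the hypothesis of (b), compactness and homogeneity show that each device contributes at least $c\sum_k|v_k|^2$, where the sum covers all its terminals. The constant $c>0$ depends only on the library and the gauge.

The perturbations in Definition 2 change a device term by at most $\frac32\delta\sum_k|v_k|^2$, and a branch term by at most $\frac32\delta L^{-1}|v-v'|^2$. Choose $\frac32\delta<\min(c,\kappa/2)$. For any kernel vector at $s\in\bar{\mathbb C}_+\cup\{\infty\}$, all terminal and branch voltages then vanish. Every component of the network of lines has a terminal or a branch to ground, so all bus voltages vanish. ∎

### B. Proof of Lemma 2

*Step 1: a payoff for infinite words.* Cut $a_1a_2\cdots$ into blocks $1^d2$, allowing a final endless run of $1$s. Each block drives one instruction. We read $d$ as the declared value of the tested counter, and follow the zero branch exactly when $d=0$. False declarations may make counters negative.

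A clock starts at zero and advances by $a$ on the letter $a$. The first block opens at the start, and each later block opens when its predecessor closes. Suppose a block opens at clock value $\ell$, with tested counter equal to $c$. It pays $-\theta^{2\ell+2c}$ on opening and $2\theta^{2\ell+c+d}-\theta^{2\ell+2d}$ on closing. A completed block thus pays

$$-\big(\theta^{\ell+c}-\theta^{\ell+d}\big)^2 .$$

Reaching the accepting instruction at clock value $\ell'$ pays $\theta^{2\ell'}$, and reaching the rejecting instruction pays $-\theta^{2\ell'}$. No further blocks open after halting.

A truthful word has positive, negative or zero total according as the machine accepts, rejects or runs forever. Any other word has a first block that is endless or false. If it is endless, the total is $-\theta^{2\ell+2c}$.

If it is false, put $\chi_*=\theta^{2\ell+2\min(c,d)}$. Since $\theta\le\frac12$, that block pays at most $-\chi_*/4$. Later blocks have nonpositive totals, and a later acceptance pays at most $\theta^{2(\ell+d+2)}\le\chi_*/16$. In both cases the total is at most $-\frac3{16}\theta^{2\ell+2c}$.

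If the machine rejects, only finitely many pairs $(\ell,c)$ occur in its truthful run. The supremum of the total payoff therefore has the signs required in (b).

*Step 2: linear registers.* At current clock value $\ell'$, store $\theta^{2\ell'}$, and store $\theta^{2\ell'+c_i}$ and $\theta^{2\ell'+2c_i}$ for each counter $c_i$. Also store $\theta^{2\ell+c+d}$, where $\ell$ and $c$ belong to the current block and $d$ counts its $1$s so far.

On either letter, each new register is an old register multiplied by a positive integer power of $\theta$. Each payment is a linear combination of the old registers, with coefficients of modulus at most $2$.

These rules depend only on the letter, the current instruction and whether $d>0$. Keep one copy of the registers for each pair of an instruction and a value of this flag, with all copies zero except the current one. Add a first coordinate holding $\theta$ times the latest payment. We obtain a recursion

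$$z^{(t)}=M_{a_t}z^{(t-1)}$$

whose dimension depends only on the machine. The entries of $M_a$ have modulus at most $2\theta$. The entries of $z^{(0)}$ are polynomials in $\theta^\nu$ of modulus at most one. The sum $\sum_tz_1^{(t)}$ is $\theta$ times the total payoff.

Replacing $z$ by $(z,-z)$ and separating positive and negative matrix entries, we may assume $M_a\ge0$. Pad the dimension to $2^p$.

*Step 3: stochastic matrices.* Choose a rational $\theta>0$ with $2^{p+1}\theta\le\lambda^{2(p+1)}$. Introduce a base state for each coordinate $i$. Make it the root of a complete binary tree of depth $p$, with leaves $(i,i')$ indexed by the coordinates $i'$.

On either letter, a non-leaf state moves to each of its children with probability $\frac12$. On the letter $a$, the leaf $(i,i')$ moves to base state $i'$ with probability

$$2^p\lambda^{-2(p+1)}M_a(i,i')\le1,$$

and otherwise moves to an absorbing state. Put $r=z^{(0)}/2$ on the base states and $r=0$ on all other states introduced so far. Label the base state of the first coordinate as state $1$. Finally, add a separate absorbing state, labelled $2$, with $r_2=-1$.

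Part (a) is immediate, and the number of states depends only on the machine. We have $E_1(w)=0$ unless $|w|=t(p+1)$ for some $t$. In that case $\lambda^{2|w|}E_1(w)=z_1^{(t)}/2$, where the recursion is driven by the letters $a_1,a_{p+2},a_{2p+3},\dots$. Hence (2) is $\theta/2$ times the supremum in Step 1. ∎

### C. Proof of Lemma 3

*Step 1: values of words.* Define

$$V(w)=(\lambda-\lambda^3)\lambda^{|w|+1}\sup_{a_1,a_2,\ldots}\sum_{t\ge0}\lambda^{2t}E_1(a_t\cdots a_1w).$$

Then $V(\varnothing)=(\lambda^2-\lambda^4)\operatorname{val}$, $|V(w)|\le\frac12\lambda^{|w|+2}$, and

$$V(w)=(\lambda-\lambda^3)\lambda^{|w|+1}E_1(w)+\lambda\max_aV(aw). \tag{10}$$

*Step 2: the function $f$.* Fix a smooth $\chi:\mathbb C\to[0,1]$ that equals $1$ for $|y|\le\frac14$ and $0$ for $|y|\ge\frac13$. Put

$$\chi_\varnothing=\chi,\qquad \chi_{aw}(y)=\chi(y-a)\,\chi_w(10(y-a)).$$

The functions $\chi_w$ have disjoint supports. Since $\xi(w)/10\le\frac29<\frac14$, induction gives $\chi_w(\xi(w))=1$. Their $C^2$ norms are at most $C_0^{|w|+1}$, for an absolute constant $C_0$.

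Take $\lambda_0\le1/100$ small enough that the right-hand side of

$$u(y)=-\chi(y)|y|^2+\sum_{a=1}^2\chi(y-a)\big[\lambda u(10(y-a))-|y-a|^2\big] \tag{11}$$

is a $\frac12$-contraction in $C^2$, and that $2\lambda_0C_0\le\frac12$. Let $u$ be its fixed point, so that $|u|\le\frac18$. The series

$$u_q=u+\sum_w\lambda^{|w|+1}E_q(w)\chi_w,\qquad b=\sum_wV(w)\chi_w$$

converge in $C^2$, with $|u_q|\le1$ and $|b|\le\lambda^2$. Since the $P_a$ are stochastic,

$$\begin{aligned}
u_q(y)={}&\chi(y)\big(\lambda r_q-|y|^2\big)\\
&+\sum_a\chi(y-a)\Big[\lambda\sum_{q'}P_a(q,q')u_{q'}(10(y-a))-|y-a|^2\Big].
\end{aligned} \tag{12}$$

Define

$$f(x)=\chi(x)\big[\lambda u(10x)+b(10x)-|x|^2\big]+\sum_{q=1}^nu_q(x-10q).$$

This function is supported on disjoint discs of radius $\frac13$ about the centres of the moves. Its $C^2$ norm has an absolute bound, and $-\frac19-\lambda\le f\le\lambda$. Also, $f(10q+y)=u_q(y)$ for $|y|\le\frac{10}3$. Finally, $f(0)=V(\varnothing)$, which is (a).

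*Step 3: away from the centre.* For each move, write $S=H+\sum_kg_k\,f\circ F_k$, so that $\mathcal D=f-S$. The table of moves gives

$$S(x)\le\lambda-\tfrac12|x-m|^2 .$$

Let $|x-m|>\frac13$. If $x$ lies in none of the discs, then $f(x)=0>\lambda-\frac1{18}\ge S(x)$. If it lies in another disc, then $|x-m|\ge\frac23$, and

$$f(x)\ge-\tfrac19-\lambda>\lambda-\tfrac29\ge S(x).$$

Thus $\mathcal D(x)>0$ in both cases.

*Step 4: Read and Stop near their centres.* For $|x-m|\le\frac13$, equation (12) gives $f(x)=\chi(x-m)S(x)$. Hence

$$\mathcal D=-(1-\chi(x-m))\,S .$$

Where the cutoff is less than one, $|x-m|>\frac14$, and so $S<\lambda-\frac1{32}<0$. This proves (b) for these moves, and also (d).

*Step 5: Write and Quit near zero.* Let $|x|\le\frac13$, write $\chi$ for $\chi(x)$, and put

$$Q=\lambda u(10x)-|x|^2,\qquad Q_q=\lambda u_q(10x)-|x|^2 .$$

Then $f(x)=\chi\,(Q+b(10x))$, and $Q_q<0$ wherever $\chi<1$.

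For Quit we have $S=Q_2$. Since $E_2=-1$,

$$\mathcal D=\chi\sum_w\chi_w(10x)\big[V(w)+\lambda^{|w|+2}\big]-(1-\chi)Q_2\ge0. \tag{13}$$

For Write$(a)$, the point $x'=(a+x)/10$ satisfies $|x'|\le\frac7{30}<\frac14$. By (11),

$$f(x')=\lambda\chi Q+\chi\sum_w\chi_w(10x)V(aw)-|x'|^2 .$$

Consequently,

$$S=(1-\lambda^2)Q_1+\lambda^2\chi Q+\lambda\chi\sum_w\chi_w(10x)V(aw).$$

Subtracting this from $f(x)$ and using (10) gives

$$\mathcal D=\lambda\chi\sum_w\chi_w(10x)\Big[\max_{a'}V(a'w)-V(aw)\Big]-(1-\chi)(1-\lambda^2)Q_1\ge0. \tag{14}$$

This completes (b).

At $x=\xi(w)/10$, expression (14) vanishes for a maximising letter, while (13) lies between $\frac12\lambda^{|w|+2}$ and $\frac32\lambda^{|w|+2}$. The other moves have positive defect by Step 3. This proves (c). ∎

### D. Proof of Lemma 4

*Step 1: a finite tree of moves.* Starting at $x=0$, follow the first successors through $N$ Write moves of zero defect, and then use Quit. At every reading position produced along the way, use the move in Lemma 3(d). Reading shortens the word, so the tree is finite.

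Give each node $i$ a weight $\varpi_i$, equal to the product of the successor weights on the path from the root. Let $x_i$ be its position and $\hat v_i=(1,x_i)^T$. Summing (3) and the definition of the defect over the tree gives

$$\begin{aligned}
\mathcal E:=\sum_i\varpi_i\,\hat v_i^TR_i\hat v_i
&=1+\varepsilon\sum_i\varpi_iH_i(x_i)\\
&=1+\varepsilon\Big(f(0)-\sum_i\varpi_i\mathcal D_i(x_i)\Big).
\end{aligned}$$

Only Quit has nonzero defect, and its weighted defect is at most $2\lambda^{2N+2}$. Since $f(0)>0$, we can fix $N$ with $\mathcal E>1$.

*Step 2: routing the returns.* Choose an integer $M$ with $(1-1/M)^2\mathcal E>1$, and let

$$\Sigma=\{1,\ 1+1/M,\ \dots,\ 2-1/M\}.$$

For each $\sigma\in\Sigma$, take a copy of the tree with nominal voltages $\sigma\hat v_i$.

The amplitudes of the returns (5) at node $i$ are $\mu'\sigma(1+\beta x_i)$ and $\mu''\sigma x_i$. Here $1+\beta x_i\in[\frac23,\frac43]$ and $x_i\in\{0\}\cup[\frac1{10},X]$. We can therefore choose $\mu',\mu''$ at each node so that every nonzero amplitude lies in $[1,2)$. Round that amplitude down to some $\sigma'\in\Sigma$, and route the return to the root of tree $\sigma'$. A return of zero amplitude is given a bus of its own.

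Let $K_{\sigma'\sigma}$ be the sum of $\varpi_ig$ over the returns from tree $\sigma$ to root $\sigma'$, where $g$ is the return's weight in (5). Then

$$\sum_{\sigma'}\sigma'^2K_{\sigma'\sigma}\ge(1-1/M)^2\mathcal E\,\sigma^2>\sigma^2 .$$

The nonnegative matrix $K$ therefore has spectral radius greater than one. Retain only the trees in the support of a nonnegative Perron vector. No nonzero return leaves this set. Approximating the vector, we obtain positive rational numbers $\pi_\sigma$ with $(K\pi)_\sigma>\pi_\sigma$ for every retained $\sigma$.

*Step 3: the grid.* Give each node a bus. At node $i$ of tree $\sigma$, install $\pi_\sigma\varpi_i$ parallel copies of the chosen repeater, with inputs at that bus and outputs wired as above. Rational multiplicities are harmless, because multiplying all of them by a common denominator only rescales $T$.

Allow also a shunt $\gamma I$ in $T$ at each root, with $\gamma\ge0$. Assign the voltage $\zeta_\sigma\sigma h^d\hat v_i$ to each node of depth $d$ in tree $\sigma$, and zero to the remaining buses.

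At a non-root node, the total weight of the incoming outputs equals the number of inputs. By (1), Kirchhoff's law holds there for every $\zeta$. The equations at the roots take the form

$$\zeta=\Gamma(h,\gamma)\zeta .$$

For $h\in[0,1]$ and $\gamma\ge0$, the matrix $\Gamma$ is nonnegative and continuous. It vanishes at $h=0$ and tends to zero as $\gamma\to\infty$. Because amplitudes were rounded down, row $\sigma$ of $\Gamma(1,0)$ has sum at least

$$\frac{2(K\pi)_\sigma}{\pi_\sigma+(K\pi)_\sigma}>1 .$$

Suppose $\tau>0$, and take $\gamma=0$. By continuity, the spectral radius of $\Gamma$ equals one at some $h_*\in(0,1)$. Its Perron vector gives a pole at $s=(h_*^{-1}-1)/\tau>0$. The grid is well-posed, since $T(\infty)$ is diagonal and positive.

Suppose $\tau=0$. Then the spectral radius equals one at some $\gamma_*>0$. The determinant of $T$ is a nonzero polynomial in $\gamma$, because deleting the root buses leaves a block-triangular matrix with invertible diagonal blocks. Attach $\gamma_0$ dampers to each root, with $\gamma_0$ rational, slightly below $\gamma_*$, and not a root of this polynomial. The grid is well-posed and has a pole where $\gamma_0\psi(s)=\gamma_*$. This pole tends to $+\infty$ as $\gamma_0\uparrow\gamma_*$.

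Finally, join all buses in a path using the prescribed line, and multiply all device multiplicities by a large common factor that clears their denominators. After division by that factor, the contribution of the lines to $T$ tends to zero uniformly on $\bar{\mathbb C}_+\cup\{\infty\}$. Well-posedness persists, and Hurwitz's theorem gives a pole arbitrarily close to the one just found. ∎

### E. Proof of Lemma 5

After multiplication by $Y_0^{-1}$, the repeater is a constant rational matrix and each line has admittance $I$.

Join two terminals by a path with three interior buses. Their diagonal blocks $D_i=C_i+2I$ may be chosen freely. Eliminating these buses contributes the two off-diagonal blocks

$$-(D_3D_2D_1-D_3-D_1)^{-1},\qquad-(D_1D_2D_3-D_1-D_3)^{-1}.$$

The interior block is nonsingular when these inverses exist.

For invertible rational matrices $B_1,B_2,B_3$, choose

$$D_1=B_1^{-1},\qquad D_2=B_1+B_3-B_2^{-1},\qquad D_3=B_3^{-1}.$$

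The two blocks become $B_1B_2B_3$ and $B_3B_2B_1$. Contributions of parallel paths add, and every rational matrix is a sum of two invertible rational matrices. By trilinearity, this pair of blocks can be realised for arbitrary rational $B_1,B_2,B_3$.

Let $\mathsf E_{il}$ denote a matrix unit, and choose $k\ne l$. Taking $B_1=c\,\mathsf E_{ik}$, $B_2=\mathsf E_{kk}$ and $B_3=\mathsf E_{kl}$ gives the pair $(c\,\mathsf E_{il},0)$. Every entry of every off-diagonal block can thus be prescribed independently. The admittances at the terminal buses then set the diagonal blocks. ∎
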